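# Loss of plasticity in neural natural actor-critic, and a finite-time analysis of neuron resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time guarantees for neural natural actor-critic (NAC) are usually proved in the lazy regime, where the hidden weights stay near their random initialization. We show that this restriction cannot simply be dropped, and that neuron resets make it unnecessary. First, we construct a four-state Markov decision process (MDP) with linear advantage functions on which entropy-regularized neural NAC, in the mean-field scaling, is suboptimal by a constant at every iteration. The failure occurs at every width, with an exact critic, and despite gradient clipping and averaging. Its cause is the motion of the Q-function during training. Second, we prove that stochastic gradient descent with weight decay and periodic resets of the smallest neurons recovers from *any* weights of bounded norm, at finite width and with polynomially many samples. A natural actor-critic built on this routine is globally near-optimal in the mean-field scaling. Its width and sample complexity are polynomial for Q-functions in the neural tangent class. With a wider network, its sample complexity remains polynomial for all Q-functions of bounded Barron norm, for which kernel norms can be exponentially large.

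## 1 Introduction

Natural policy gradient methods [2, 3] improve a policy by repeatedly adding an estimate of its Q-function to its logits. When the logits are the output of a neural network, one network must therefore fit a long sequence of targets. Each target depends on what the network has already learned.

Çaycı, He and Srikant [1] analyzed this process for entropy-regularized NAC with two-layer networks. They identified the actor's ability to approximate the Q-functions of *all* iterates as the key to global optimality. Their proof secures this ability through lazy training [7]: the weights barely move, so the random initial features remain available.

In practice the features do move, and agents often become unable to fit targets that a new network would fit easily. This is called *loss of plasticity*. Common remedies pull the weights toward their initial values [11] or reinitialize some neurons [8, 9, 10].

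Two questions follow. Is laziness only a proof technique, or does the global optimality of neural NAC depend on it? If it does, can an actor with moving features keep its approximation power by other means, and gain something over the lazy regime? We answer both questions.

### 1.1 Main Contributions

- *Provable loss of plasticity in a fixed MDP:* Outside the lazy regime, the actor update of [1] never reaches a near-optimal policy in a problem that a linear actor solves (Theorem 1). The same network succeeds if it receives the optimal Q-function from the start. The averaging step of [1] is a pull toward the initialization, so the result also shows that this remedy can fail.

- *Recovery by neuron resets:* We give a finite-width, finite-sample global convergence theorem for training with resets (Theorem 2). It needs only a norm bound on the starting weights, and its output satisfies the same bound. It therefore applies to any adaptive sequence of targets and input distributions. Without resets, two tasks suffice to break it (Proposition 1).

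- *Global optimality beyond the kernel class:* NAC with resets has sample complexity polynomial in an $L^1$ norm of the Q-functions and only *polylogarithmic* in the corresponding kernel norm (Theorem 3). This covers the neural tangent class, without the finite dictionary assumed in [1], and the whole Barron class (Corollary 1).

### 1.2 Related Work

*Lazy actor-critic methods:* The analyses in [1, 4, 5], and recent order-optimal results such as [6], linearize the networks at initialization. Their guarantees depend on a kernel norm or on the approximation error of the linearized class. Our actor regresses on its next logits, as in [5].

*Mean-field actor-critic methods:* Agazzi and Lu [17] study the optimality of limit points of the infinite-width dynamics. Quantitative results use strong regularization of the parameter distribution [18], a large output scale with restarts [19], or log-Sobolev inequalities [20]. Long, Han and E [21] treat Barron classes, assuming that the regression problems are solved globally. We train finite networks from samples, with no optimization oracle.

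*Loss of plasticity:* Much of the evidence is experimental [8, 9, 10]. Proposed mechanisms include invariant manifolds of the training dynamics [12], degeneration of the tangent kernel [13], and drifting preactivations [14]. We are not aware of an earlier proof that natural actor-critic, from random initialization in a fixed MDP, loses plasticity through its own changing Q-function. Convergence to spurious stationary points on a *fixed* supervised task was shown in [15]. Initially misleading action values also drive the tabular lower bound of [16].

*Optimization with fresh neurons:* Our reset rule is a simplified form of those in [9, 10]. The idea that a homogeneous neuron correlated with the residual must grow comes from Chizat and Bach [22]. Wei, Lee, Liu and Ma [23] used it to prove polynomial-time convergence of a perturbed gradient flow at infinite width. That is the closest precedent for Theorem 2. Reinitialization was also analyzed for tensor decomposition [24].

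### 1.3 Notation

We write $\sigma(z)=\max\{z,0\}$, $\mathbf e_j$ for the standard basis vectors, and $\mathcal H$ for entropy. The inner product and norm of $L^2(D)$ are $\langle\cdot,\cdot\rangle_D$ and $\|\cdot\|_D$. For weights $\Theta=(\theta_1,\dots,\theta_m)$, we use the norm $\|\Theta\|^2=\frac1m\sum_i\|\theta_i\|^2$ and its inner product. Each occurrence of $\mathrm{poly}$ denotes a universal polynomial.

## 2 Background and Problem Setting

### 2.1 Markov Decision Processes

Consider an MDP $(\mathcal S,\mathcal A,P,r,\gamma)$ with $2\le|\mathcal A|<\infty$, rewards in $[0,1]$, and initial distribution $\mu$. Put $H=1/(1-\gamma)$. Each pair $(s,a)$ is represented by a vector $x\in\mathbb R^d$ with $\|x\|\le1$. For $\lambda\in[0,1]$, define

$$V_\lambda^\pi(s)=\mathbb E\Big[\sum_{j\ge0}\gamma^j\big(r(s_j,a_j)+\lambda\mathcal H(\pi(\cdot|s_j))\big)\Big|s_0=s\Big],\qquad Q_\lambda^\pi=r+\gamma PV_\lambda^\pi .$$

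Both functions take values in $[0,V_{\max}]$, where $V_{\max}=H(1+\lambda\log|\mathcal A|)$. Let $\pi^*$ be optimal for $V_\lambda$, and let $d_\mu^\pi$ be the normalized discounted state distribution. We write $\mathrm{gap}(\pi)=V_\lambda^{\pi^*}(\mu)-V_\lambda^\pi(\mu)$.

For a distribution $p$ on $\mathcal A$, put $\phi_s^\pi(p)=\langle p,Q_\lambda^\pi(s,\cdot)\rangle+\lambda\mathcal H(p)$. The performance difference lemma [1, Lemma 4] reads

$$\mathrm{gap}(\pi)=H\,\mathbb E_{s\sim d_\mu^{\pi^*}}\big[\phi_s^\pi(\pi^*(\cdot|s))-\phi_s^\pi(\pi(\cdot|s))\big].\tag{1}$$

### 2.2 Natural Policy Gradient under Entropy Regularization

For a tabular policy $\pi_t(a|s)\propto e^{F_t(s,a)}$, the regularized natural policy gradient update is [25]

$$F_{t+1}=(1-\eta_t\lambda)F_t+\eta_tQ_\lambda^{\pi_t}.\tag{2}$$

Adding a function of the state to $F_t$ or to $Q_\lambda^{\pi_t}$ does not change the policies. We therefore require realizability only up to such a function, and write

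$$g^\circ(s,a)=g(s,a)-\frac1{|\mathcal A|}\sum_{a'}g(s,a').$$

## 3 Natural Actor-Critic Outside the Lazy Regime

### 3.1 Actor with Clipping and Averaging

Let $\pi_\theta(a|s)\propto e^{f_\theta(s,a)}$, where

$$f_\theta(x)=\frac\alpha m\sum_{i=1}^mc_i\,\sigma(\theta_i^\top x).\tag{3}$$

The lazy scaling is $\alpha=\sqrt m$, and the mean-field scaling is $\alpha=1$. The initialization is symmetric: independently for $i\le m/2$, we take $\theta_i(0)=\theta_{i+m/2}(0)\sim\mathcal N(0,I_d)$ and $c_i=-c_{i+m/2}\in\{\pm1\}$. The signs are not trained.

Let $\Xi_t(s,a)=Q_\lambda^{\pi_t}(s,a)-\mathbb E_{a'\sim\pi_t}Q_\lambda^{\pi_t}(s,a')$. Let $u_t$ be the minimum-norm solution of

$$\min_{u:\ \max_i\|u_i\|\le R/\alpha}\ \mathbb E_{s\sim d_\mu^{\pi_t},\,a\sim\pi_t}\big[(\nabla\log\pi_t(a|s)^\top u-\Xi_t(s,a))^2\big].\tag{4}$$

Where $\log\pi_t$ is not differentiable, we use $\sigma'(0)=1$. The update is

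$$\theta(t+1)-\theta(0)=(1-\eta_t\lambda)(\theta(t)-\theta(0))+\eta_tu_t.\tag{5}$$

For $\alpha=\sqrt m$, this is the actor of [1] with an exact critic and an exactly solved regression. For $R=\infty$, the regression is solved by the pseudoinverse of the Fisher matrix.

### 3.2 Gradient Descent with Neuron Resets

Our positive results concern mean-field networks

$$f_\Theta(x)=\frac1m\sum_{i=1}^mc_i\,h(\theta_i,x),\qquad c_i\in\{\pm1\}.$$

**Assumption 1 (Neurons).** For every $x$, we have $h(t\theta,x)=t^2h(\theta,x)$ for $t\ge0$, and $\nabla_\theta h(\cdot,x)$ is $L$-Lipschitz, where $L\ge1$.

Degree two is the homogeneity of a ReLU unit when both its incoming and outgoing weights are trained. We use two examples.

- The *squared ReLU* is $h=\sigma(\theta^\top x)^2$, with $L=2$.
- The *normalized smoothed ReLU* is $h=\|\theta\|^2\sigma_\xi(\theta^\top x/\|\theta\|)$, where $\sigma_\xi(z)=\int_0^z\min\{1,\sigma(t)/\xi\}\,dt$ and $\xi\in(0,1]$. Note that $|\sigma_\xi-\sigma|\le\xi/2$.

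Fix a distribution $p_0$ on the unit sphere. In both examples, $p_0$ is uniform.

> **Algorithm 1: Reset-SGD**
>
> *Input:* a network, and a source of independent samples $(x,Y)$.
>
> For at most $J$ epochs:
> 1. Replace the $k$ neurons of smallest norm by independent draws $\theta_i\sim p_0$, with independent uniform signs $c_i$.
> 2. Repeat $W$ times: draw $N$ samples and, for all $i$, set
> $$\theta_i\leftarrow\theta_i-\beta\Big(\omega\theta_i+\frac1N\sum_{n=1}^N(f_\Theta(x_n)-Y_n)\,c_i\nabla h(\theta_i,x_n)\Big).$$
> 3. Stop if these $W$ steps have total length at most $\Delta$ in the norm on $\Theta$.
>
> Return the current network.

The algorithm uses no projection, no clipping and no stored copy of the initialization.

### 3.3 Actor and Critic

**Assumption 2 (Sampling oracle).** We can draw a state from a fixed distribution $\rho$ and run the MDP from that state.

For example, $\rho$ may be $\mu$ or the visitation distribution of the uniform policy. Let $D=\rho\otimes\mathrm{Unif}(\mathcal A)$.

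A *rollout sample* for $\pi$ is generated as follows. Draw $x=(s_0,a_0)\sim D$ and an independent $j\ge1$ with probability $(1-\gamma)\gamma^{j-1}$. Follow $\pi$ from time 1, and return

$$Y=r(s_0,a_0)+\gamma H\big(r(s_j,a_j)+\lambda\mathcal H(\pi(\cdot|s_j))\big).$$

Then $0\le Y\le V_{\max}$ and $\mathbb E[Y|x]=Q_\lambda^\pi(x)$. The expected length of a rollout is $H+1$.

Both networks below use the centered neuron $h^\circ$, which satisfies Assumption 1 with constant $2L$.

> **Algorithm 2: NAC with resets**
>
> Initialize the actor and the critic with pairs of identical unit-norm neurons of opposite signs. Thus the initial actor is $f_0=0$.
>
> For $t=0,\dots,T-1$:
> 1. Let $\pi_t(a|s)\propto e^{f_t(s,a)}$ and $\eta_t=1/(\lambda(t+1)+V_{\max}\sqrt T)$.
> 2. *Critic:* run Reset-SGD from the current critic on rollout samples for $\pi_t$. Call the result $\widehat Q_t$.
> 3. *Actor:* run Reset-SGD from the current actor on $x\sim D$, with labels $(1-\eta_t\lambda)f_t(x)+\eta_t\widehat Q_t(x)$. Call the result $f_{t+1}$.

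## 4 Main Results: Loss and Recovery of Plasticity

### 4.1 Loss of Plasticity under Clipping and Averaging

**Theorem 1 (Loss of plasticity).** For every $H\ge10$, there is a deterministic MDP with four states, two actions, $d=3$ and uniform $\mu$, in which every $Q_\lambda^\pi$ with $\lambda\le10^{-3}/H$ equals $w^\top x$ up to a function of the state, for some $\|w\|\le3/2$, and which has the following properties.

Run (4)–(5) with any $\alpha>0$, even $m$, $R\in[5,\infty]$, $\lambda\in[0,10^{-3}/H]$, and step-sizes $\eta_t>0$ with $\eta_t\lambda\le1$.

1. With probability at least $1-\min\{m,\ \alpha+R/\lambda\}\,e^{-H^2/(800\alpha^2)}$ over the initialization,
$$\mathrm{gap}(\pi_t)\ge\tfrac1{30}\qquad\text{for all }t\ge0.$$
2. Suppose instead that $Q_\lambda^{\pi^*}$ replaces $Q_\lambda^{\pi_t}$ in (4), that $\eta_t\le1$, and that $\sum_t\eta_t=\infty$. Then, with probability at least $1-e^{-m/16}$,
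$$\limsup_t\ \mathrm{gap}(\pi_t)\le10^{-3}.$$

**Remark 1 (Width does not help).** Take $\alpha=1$. If $R/\lambda\le e^{H^2/1600}$, part 1 holds with probability at least $1-2e^{-H^2/1600}$ at *every* width. Without clipping or regularization, the same bound holds for all $m\le e^{H^2/1600}$. For $\alpha=\sqrt m$, the theorem applies only when $m\log m\lesssim H^2$, which is consistent with [1].

**Remark 2 (The cause is the moving target).** All states are covered by $\mu$, and the critic is exact. A log-linear actor on the same inputs reproduces (2) exactly. By part 2, the network can both represent and learn a good policy. It fails in part 1 because the early Q-functions switch off the neurons that the later ones need.

### 4.2 Function Classes

For $B,\Lambda\ge1$, let

$$\mathcal G(B,\Lambda)=\Big\{\mathbb E_{\theta\sim p_0}[\varphi(\theta)h(\theta,\cdot)]:\ \mathbb E|\varphi|\le B,\ \ \mathbb E\varphi^2\le\Lambda^2\Big\}.$$

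Here $\Lambda$ bounds a kernel norm, whereas $B$ bounds a total mass and can be exponentially smaller. We compare this class with the neural tangent class of [1] and with the Barron class [26]:

$$\mathcal F_{\bar\nu}=\Big\{x\mapsto\mathbb E_{w\sim\mathcal N(0,I_d)}[v(w)^\top x\,\mathbf 1\{w^\top x>0\}]:\ \sup_w\|v(w)\|\le\bar\nu\Big\},$$

$$\mathcal B_B=\Big\{x\mapsto\int_{\mathbb S^{d-1}}\sigma(u^\top x)\,\nu(du):\ |\nu|(\mathbb S^{d-1})\le B\Big\}.$$

The class $\mathcal B_B$ contains every ReLU network $\sum_jb_j\sigma(w_j^\top x)$ with $\sum_j|b_j|\|w_j\|\le B$.

**Lemma 1.** The normalized smoothed ReLU satisfies Assumption 1 with $L=10/\xi$. Let $\varepsilon_0\in(0,1)$. In each case below, if $\xi\le\varepsilon_0/B$, then $g$ is uniformly within $\varepsilon_0$ of a function in $\mathcal G(B,\Lambda)$ on the unit ball.

1. $g\in\mathcal F_{\bar\nu}$ with $\bar\nu\ge1$, and $B=\Lambda=\bar\nu^2\sqrt{d+2}/\varepsilon_0$.
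2. $g\in\mathcal B_B$ with $B\ge1$, and $\Lambda=B(6B/\varepsilon_0)^d$.

The proof is in Appendix A.

### 4.3 Convergence of Reset-SGD

In this subsection, $D$ is an arbitrary input distribution and $y(x)=\mathbb E[Y|x]$.

**Theorem 2 (Recovery from arbitrary weights).** Let Assumption 1 hold. Let $M\ge2$, $B,\Lambda\ge1$ and $\zeta,\delta\in(0,1)$. Put $\omega=\zeta/(6B)$ and $R_0=M/\sqrt\omega$. Suppose that

$$m\ge\Lambda^2\,\mathrm{poly}\big(M,B,L,1/\zeta,\log(\Lambda/\delta)\big),$$

and use the parameters in (10). Consider any data distribution with $\|y\|_D\le M$ and $|Y|\le LR_0^2$, and any starting network with $\|\Theta\|\le R_0$.

Then Algorithm 1 uses at most $\mathrm{poly}(M,B,L,1/\zeta,\log(m/\delta))$ samples and gradient steps. With probability at least $1-\delta$, its output $f=f_\Theta$ satisfies $\|\Theta\|\le R_0$ and

$$\langle y-f,\ F-f\rangle_D\le\zeta\qquad\text{for all }F\in\mathcal G(B,\Lambda).\tag{6}$$

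Inequality (6) implies $\|f-y\|_D^2\le\|F-y\|_D^2+2\zeta$. The output is an admissible input for the next task. Hence $n$ adaptively chosen tasks require only that $\delta$ be replaced by $\delta/n$.

The resets cannot be removed from this statement, even for weights produced by training from a random initialization.

**Proposition 1 (Failure without resets).** Use squared ReLU neurons, initialized uniformly on the sphere, and the target $y(x)=-10\|x\|^2\in\mathcal G(20d,20d)$. Run only step 2 of Algorithm 1, with any batch sizes and any $\beta,\omega\ge0$ such that $\beta\omega\le1$. With probability at least $1-me^{-d/30}$ over the initialization, the following holds. If training on the inputs $\mathbf e_1,\dots,\mathbf e_d$ achieves $f(\mathbf e_j)\le-9$ for all $j$, then subsequent training on the input $x_*=-d^{-1/2}\sum_j\mathbf e_j$ keeps $f(x_*)\ge0$ forever.

### 4.4 Global Optimality of NAC with Resets

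We return to $D=\rho\otimes\mathrm{Unif}(\mathcal A)$.

**Assumption 3 (Realizability).** For every iterate $\pi_t$, there is $\widetilde Q_t\in\mathcal G(B,\Lambda)$ with $\|(\widetilde Q_t-Q_\lambda^{\pi_t})^\circ\|_D\le\varepsilon_0$.

**Assumption 4 (Distribution mismatch).** The distribution $d_\mu^{\pi^*}$ has a density with respect to $\rho$, with second moment at most $C^2$.

When $\rho$ is the visitation distribution of the uniform policy, Assumption 4 is the case $t=0$ of the weak mismatch condition in [1].

**Theorem 3 (Performance bound).** Let $\epsilon,\delta\in(0,1)$, and put

$$T=\Big\lceil\big(4HV_{\max}\log|\mathcal A|/\epsilon\big)^2\Big\rceil,\qquad\varepsilon_0=\frac{\epsilon}{24HV_{\max}C\sqrt{|\mathcal A|T}}.$$

Let Assumptions 1–4 hold. There is a quantity

$$\mathsf P=\mathrm{poly}\big(B,L,C,|\mathcal A|,H,1/\epsilon,\log(\Lambda/\delta)\big)$$

such that Algorithm 2, with networks of width at most $\Lambda^2\mathsf P$, uses at most $\mathsf P$ samples and gradient steps and, with probability at least $1-\delta$, satisfies

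$$\frac1T\sum_{t<T}\mathrm{gap}(\pi_t)\le\epsilon.$$

Combining this with Lemma 1, with $\xi=\varepsilon_0/B$, gives the following.

**Corollary 1 (Sample complexity and width).** Let Assumptions 2 and 4 hold, and use normalized smoothed ReLU neurons. Suppose that each $Q_\lambda^{\pi_t}$ belongs to one fixed class below, up to a function of the state. Then the conclusion of Theorem 3 holds with the stated resources.

1. For $\mathcal F_{\bar\nu}$: the width, the number of samples and the number of steps are all $\mathrm{poly}(\bar\nu,d,C,|\mathcal A|,H,1/\epsilon,\log(1/\delta))$.
2. For $\mathcal B_B$: the numbers of samples and steps are $\mathrm{poly}(B,d,C,|\mathcal A|,H,1/\epsilon,\log(1/\delta))$, and the width is $\exp(\widetilde O(d))$.

A linear function $w^\top x$ belongs to $\mathcal F_{2\|w\|}$. Hence Algorithm 2 solves the MDP of Theorem 1 at width polynomial in $H$.

**Remark 3 (Exponential gain over kernel bounds).** Let the states be independent and uniform on $\{\pm1\}^n$, and let $\mathcal A=\{\pm1\}$ and $x=(s,a,1)/\sqrt{n+2}$. For $I\subseteq[n]$, put $\chi_I=a\prod_{j\in I}s_j$ and $r=(1+\chi_I)/2$. Then $C=1$ and $(Q_\lambda^\pi)^\circ=\chi_I/2$.

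This function is piecewise linear in $a+\sum_{j\in I}s_j$, with $O(n)$ pieces of bounded slope. It therefore lies in $\mathcal B_B$ with $B=O(n^3)$, and polynomially many samples suffice.

For any feature map with $\|\psi(x)\|\le1$, Bessel's inequality gives $\sum_I\|\mathbb E[\chi_I\psi]\|^2\le1$. So for some $I$, every $g$ with $\|g^\circ-\chi_I/2\|_D\le1/4$ has kernel norm at least $2^{n/2}/4$. Guarantees that scale with a kernel norm are thus exponential on this family.

The gain is in samples and steps, not in computation. The proof of Theorem 2 tolerates inverse-polynomial gradient errors, and learning parities from queries of that accuracy takes exponentially many queries [27].

**Remark 4 (No uniform approximation is needed).** In [1], the target depends on the actor's random features. This is handled by assuming that all Q-functions are combinations of finitely many fixed functions. Here a fresh neuron is independent of the current residual, so no such assumption is needed.

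### 4.5 Comparison With Prior Works

| Work | Scaling | Q-functions | Width | Samples |
|---|---|---|---|---|
| [1] | lazy | finite dictionary in $\mathcal F_{\bar\nu}$ | polynomial in $1/\epsilon$ | $\widetilde O(\epsilon^{-5})$ |
| Theorem 1 | mean-field, no resets | linear | any | fails with exact updates |
| Corollary 1(1) | mean-field, resets | all of $\mathcal F_{\bar\nu}$ | polynomial | $\mathrm{poly}(\bar\nu,d,1/\epsilon)$ |
| Corollary 1(2) | mean-field, resets | all of $\mathcal B_B$ | $\exp(\widetilde O(d))$ | $\mathrm{poly}(B,d,1/\epsilon)$ |

Our polynomials have large degree, and the lazy rates are much better when the kernel norm is small. Algorithm 2 also differs from [1] in more than the resets. It uses neurons of degree two, an inner loop that is not linearized, a Monte Carlo critic, and a fixed sampling distribution. Proposition 1 isolates the role of resets within the training routine.

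## 5 Finite-Time Analysis

### 5.1 How the Actor Loses Its Neurons

Let $\mathcal A=\{+,-\}$ and $\bar x=(\mathbf e_1+\mathbf e_2)/2$. The MDP of Theorem 1 is given below. Each entry lists the value for $+$ and then the value for $-$.

| State | Inputs | Rewards | Next states |
|---|---|---|---|
| 1 | $\bar x,\ -\bar x$ | $1,\ 0$ | $2,\ 2$ |
| 2 | $\mathbf e_1,\ 0$ | $3\gamma/4,\ 0$ | $4,\ 3$ |
| 3 | $\bar x/H,\ -\bar x/H$ | $1/H,\ 0$ | $3,\ 3$ |
| 4 | $\mathbf e_3,\ -\mathbf e_3$ | $0,\ 0$ | $4,\ 4$ |

At state 2, the action $-$ is optimal, but it looks worse until state 3 has been learned. During that time, the neurons with $c_i=-1$ become inactive at state 2. The gradient from state 1 then keeps them inactive, against the pull of the averaging step.

Write $\pi^{(s)}=\pi(+|s)$. Let $\ell^{(s)}$ and $q^{(s)}$ be the differences between the two logits and between the two Q-values at state $s$. Then $q^{(1)}=1$, $q^{(3)}=1/H$, $q^{(4)}=0$, and

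$$q:=q^{(2)}=\gamma\Big(\tfrac34-\pi^{(3)}+\lambda H\big[\mathcal H(\pi(\cdot|4))-\mathcal H(\pi(\cdot|3))\big]\Big)\in[-\tfrac13,1].\tag{7}$$

The linear function with $w=(q,1-q,0)$ has exactly these differences, and $\|w\|\le3/2$. This proves the realizability claim.

Put $z_i=\alpha\theta_i^\top\mathbf e_1$, and call neuron $i$ *active* if $z_i\ge0$. Since $\sigma(z)-\sigma(-z)=z$, the logit differences at states 1, 3 and 4 are linear in $\theta$. Moreover,

$$\ell^{(3)}=\ell^{(1)}/H,\qquad\ell^{(2)}=\frac1m\sum_ic_i\sigma(z_i).$$

**Lemma 2 (Form of the natural gradient).** Suppose that $|q|\le1/3$, and let $p$ be the fraction of active neurons. Put $v_i=\alpha c_iu_i$, where $u$ solves (4). Then:

- $\frac1m\sum_i(v_{i1}+v_{i2})=2$, and $v_{i3}=0$ for all $i$;
- for an active neuron, $v_{i1}$ is the projection of $q/p$ onto $[-R,R]$;
- for an inactive neuron, $v_{i1}\in[5/6,7/3]$.

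*Proof.* The objective in (4) equals

$$\sum_sd_\mu^\pi(s)\,\pi^{(s)}(1-\pi^{(s)})\,\big(u^\top\nabla\ell^{(s)}-q^{(s)}\big)^2,$$

and all four weights are positive. The terms for states 1, 3 and 4 vanish exactly when $\frac1m\sum_i(v_{i1}+v_{i2})=2$ and $\sum_iv_{i3}=0$. The term for state 2 is minimal exactly when $\frac1m\sum_{\text{active}}v_{i1}$ is the projection of $q$ onto $[-pR,pR]$. For $p=0$, that term is constant.

We minimize the norm subject to these equations, temporarily imposing $\|v_i\|\le R$ only on active neurons. By strict convexity, $v_i=(b_1,b_2,0)$ for active neurons and $v_i=(b_3,b_3,0)$ for inactive ones. Here $b_1$ is the projection of $q/p$ onto $[-R,R]$; for $p=0$, set $b_1=0$.

It remains to minimize $pb_2^2+2(1-p)b_3^2$ subject to

$$pb_2+2(1-p)b_3=2-pb_1,\qquad b_2^2\le R^2-b_1^2.$$

Without the inequality, the solution is $b_2=b_3=b_0:=(2-pb_1)/(2-p)$, which lies in $[5/6,7/3]$.

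If this solution violates the inequality, then $|b_1|>4$, so $p<1/12$. The optimum then has $b_2=\sqrt{R^2-b_1^2}\in[0,b_0)$, and hence $b_0\le b_3\le7/3$.

In both cases $\sqrt2\,b_3<5\le R$. The solution therefore satisfies all the constraints and minimizes every term of the objective. ∎

*Proof of Theorem 1, part 1.* Let $\ell_t$ be the value of $\ell^{(1)}$ at time $t$. We claim that $\ell^{(4)}=0$ at all times and that

$$\ell_0=0,\qquad\ell_{t+1}=(1-\eta_t\lambda)\ell_t+\eta_t.\tag{8}$$

Indeed, if $\ell_t\ge0$, then $\pi^{(3)}\ge1/2$ and (7) gives $|q|\le1/3$. Lemma 2 and linearity then give the next step. In particular, $0\le\ell_t\le1/\lambda$. Also,

$$z_i(t+1)-z_i(0)=(1-\eta_t\lambda)(z_i(t)-z_i(0))+\eta_tc_iv_{i1}(t).\tag{9}$$

Call a neuron *ordinary* if $c_i=-1$ and $z_i(0)\le H/20$. We show by induction that every ordinary neuron satisfies

$$z_i(t)\le z_i(0)-\ell_t/10.$$

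By (8) and (9), it suffices to show that $v_{i1}(t)\ge1/10$.

- If $\ell_t\le H/2$, then $\pi^{(3)}\le\frac12+\frac{\ell_t}{4H}\le\frac58$. By (7), $q\ge\gamma/8\ge1/10$. Lemma 2 gives $v_{i1}\ge1/10$, whether or not the neuron is active.
- If $\ell_t>H/2$, the induction hypothesis gives $z_i(t)<0$. Lemma 2 gives $v_{i1}\ge5/6$.

Every neuron satisfies $z_i(t)\le z_i(0)+R/\lambda$. Thus, whenever $\ell_t>H/2$,

$$-\ell^{(2)}\le X:=\frac1m\sum_{i:\ c_i=-1,\ z_i(0)>H/20}\big(z_i(0)+R/\lambda\big).$$

The $m/2$ neurons with $c_i=-1$ have $z_i(0)\sim\mathcal N(0,\alpha^2)$. With $\vartheta=e^{-H^2/(800\alpha^2)}$, Gaussian tail bounds give

$$\mathbb P(X>0)\le m\vartheta,\qquad\mathbb EX\le\tfrac14(\alpha+R/\lambda)\vartheta.$$

By Markov's inequality, $X\le\log2$ with the probability stated in the theorem.

On this event, every iterate has $\pi^{(3)}\le5/8$ or $\pi^{(2)}\ge1/3$. Its unregularized value at state 2 is therefore

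$$\gamma\big(\tfrac34\pi^{(2)}+(1-\pi^{(2)})\pi^{(3)}\big)\le\tfrac{11}{12}\gamma,$$

whereas the optimal value is $\gamma$. The loss at state 1 is at least $\gamma$ times the loss at state 2. Regularization adds between $0$ and $\lambda H\log2$ to any value. Hence

$$\mathrm{gap}(\pi_t)\ge\frac{\gamma(1+\gamma)}{48}-10^{-3}\log2>\frac1{30}.\qquad∎$$

*Proof of Theorem 1, part 2.* Since $V_\lambda^{\pi^*}(3)\in[1,1+\lambda H\log2]$, the difference $q$ is now a constant in $[-1/3,-1/5]$. Equations (8) and (9) still hold, and active neurons have $v_{i1}\le-1/5$.

Induction with (9) gives two bounds.

- If $c_i=-1$ and $z_i(0)\ge0$, the neuron stays active and $z_i(t)\ge z_i(0)+\ell_t/5$.
- If $c_i=1$, then $z_i(t)\le\sigma(z_i(0))+7/3$. Indeed, an active step gives $z_i(t+1)\le\max\{z_i(t),z_i(0)\}$, and an inactive step gives $z_i(t+1)\le\sigma(z_i(0))+7\eta_t/3$.

By Hoeffding's inequality, at least $m/8$ neurons are of the first kind, with probability at least $1-e^{-m/16}$. The initial contributions cancel by symmetry, so $\ell^{(2)}\le7/6-\ell_t/40$.

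By (8), $\ell_t\to1/\lambda\ge1000H$. Eventually, the suboptimal action has probability below $e^{-200}$ at each of the states 1, 2 and 3. Then $\mathrm{gap}(\pi_t)\le3e^{-200}+\lambda H\log2<10^{-3}$. ∎

### 5.2 Growth of a Fresh Neuron

With $\omega$ and $R_0$ as in Theorem 2, set

$$\begin{gathered}
R_1=\frac{2LR_0^2}{\sqrt\omega},\quad\Gamma=3L^2R_1^2,\quad\tau=\frac{\log_2(2m)}\omega,\quad\Delta=\frac{\omega}{2\Gamma R_1\tau},\quad\varsigma=\frac{\Delta}{3\tau R_1},\\
W=\Big\lceil\frac{8\tau^2\Gamma^3}\omega\Big\rceil,\quad\beta=\frac\tau W,\quad J=\Big\lceil\frac{4\tau\Gamma}{\Delta^2}\Big\rceil,\\
N=\Big\lceil\frac{8\Gamma^2}{\varsigma^2}\log\frac{2mWJ}\delta\Big\rceil,\quad k=\Big\lceil\frac{2\Gamma^2\Lambda^2}{\omega^2}\log\frac{2J}\delta\Big\rceil.
\end{gathered}\tag{10}$$

The precise width requirement is

$$\frac km\le\frac{\Delta^2}{8\tau\Gamma^2}.\tag{11}$$

The parameters in (10) depend on $m$ only polylogarithmically. So (11) holds at the widths stated in Theorem 2, and the sample count $JWN$ has the stated form.

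**Lemma 3 (Exponential growth).** Let $\Phi$ be positively homogeneous of degree two, with $\Gamma$-Lipschitz gradient. Suppose that $\|\theta^0\|=1$, that $\Phi(\theta^0)\ge2\omega$, and that for $j<W$,

$$\theta^{j+1}=\theta^j+\beta(\nabla\Phi(\theta^j)+n_j),\qquad\|n_j\|\le\frac\omega\tau\|\theta^j\|.$$

Then $\|\theta^W\|\ge2m$.

*Proof.* Let $\varrho_j=\Phi(\theta^j)/\|\theta^j\|^2$, and suppose that $\varrho_j\ge\omega$. By homogeneity, we may analyze step $j$ assuming $\|\theta^j\|=1$. Euler's identity gives $\langle\theta^j,\nabla\Phi(\theta^j)\rangle=2\varrho_j$, so

$$\|\theta^{j+1}\|\ge\langle\theta^j,\theta^{j+1}\rangle\ge1+\beta\omega.$$

Put $\Psi(\theta)=\Phi(\theta)-\varrho_j\|\theta\|^2$. Then $\Psi(\theta^j)=0$, and $\nabla\Psi$ is $2\Gamma$-Lipschitz because $|\varrho_j|\le\Gamma/2$. The vector $b=\nabla\Psi(\theta^j)$ is the component of $\nabla\Phi(\theta^j)$ orthogonal to $\theta^j$. The step has length at most $2\beta\Gamma$. Therefore

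$$\Psi(\theta^{j+1})\ge\beta\|b\|^2-\frac{\beta\omega}\tau\|b\|-4\beta^2\Gamma^3\ge-\frac{\beta\omega^2}{4\tau^2}-4\beta^2\Gamma^3\ge-\frac\omega W.$$

Since $\|\theta^{j+1}\|\ge1$, we get $\varrho_{j+1}\ge\varrho_j-\omega/W$. By induction, $\varrho_j\ge\omega$ for all $j\le W$. Thus $\|\theta^W\|\ge(1+\beta\omega)^W\ge2^{\omega\tau}=2m$. ∎

### 5.3 Lyapunov Drift Analysis

*Proof of Theorem 2.* We use the Lyapunov function

$$\mathcal L(\Theta)=\tfrac12\|y-f_\Theta\|_D^2+\tfrac\omega2\|\Theta\|^2.$$

In our normalized inner product, its gradient has components

$$\nabla_i\mathcal L=\omega\theta_i-c_i\,\mathbb E_D[(y-f_\Theta)\nabla h(\theta_i,\cdot)].$$

**Step 1: Regularity.** Assumption 1 gives $|h|\le L\|\theta\|^2/2$ and $\|\nabla h\|\le L\|\theta\|$. On the ball $\|\Theta\|\le R_1$, with the signs fixed,

$$\|y-f_\Theta\|_D\le LR_1^2,\qquad\|f_\Theta-f_{\Theta'}\|_\infty\le LR_1\|\Theta-\Theta'\|.\tag{12}$$

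On this ball, $\nabla\mathcal L$ is therefore Lipschitz with constant $\omega+2L^2R_1^2\le\Gamma$, and $\|\nabla_i\mathcal L\|\le\Gamma\|\theta_i\|$.

Initially, $\mathcal L\le\frac12(M+LR_0^2/2)^2+M^2/2\le L^2R_0^4-1$. Also, $\mathcal L\le L^2R_0^4$ implies $\|\Theta\|\le R_1-1$.

**Step 2: The good event.** On the ball, the contribution of one sample to the gradient of neuron $i$ has norm at most $\Gamma\|\theta_i\|$. By McDiarmid's inequality, the minibatch error exceeds

$$\Gamma\|\theta_i\|\big(1+\sqrt{2\log(1/\delta')}\big)/\sqrt N$$

with conditional probability at most $\delta'$. Take $\delta'=\delta/(2mWJ)$. With probability at least $1-\delta/2$:

> (E1) At every step taken from within the ball, the gradient error of every neuron $i$ has norm at most $\varsigma\|\theta_i\|$.

For an epoch, let $g=y-f$ be the residual just *before* the reset. Put

$$G(\theta)=\langle g,h(\theta,\cdot)\rangle_D,\qquad\upsilon=p_0\{|G|>3\omega\}.$$

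Given the past, each fresh neuron independently satisfies $c_iG(\theta_i)>3\omega$ with probability $\upsilon/2$. By the choice of $k$, with probability at least $1-\delta/2$:

> (E2) In every epoch with $\upsilon\ge(\omega/(\Gamma\Lambda))^2$, some fresh neuron satisfies $c_iG(\theta_i)>3\omega$.

Assume (E1) and (E2) from now on.

**Step 3: Some epoch passes the stopping test.** Suppose that $\mathcal L\le L^2R_0^4$ before a reset or a gradient step.

A reset removes at most $kR_1^2/m$ from $\|\Theta\|^2$, since it selects the smallest neurons. It adds $k/m$. The weights stay in the ball, and $f$ changes uniformly by at most $LR_1^2k/m$. By (11) and (12), $\mathcal L$ increases by at most

$$\Gamma^2k/m\le\Delta^2/(8\tau).$$

A gradient step has length $l\le2\beta\Gamma R_1\le1$, so it also stays in the ball. Its gradient error has norm at most $\varsigma R_1$. By smoothness and $\beta\le1/(2\Gamma)$, the change in $\mathcal L$ is at most

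$$-\frac{l^2}\beta+\varsigma R_1l+\frac\Gamma2l^2\le-\frac{l^2}{2\beta}+\beta\varsigma^2R_1^2.$$

Over one epoch, the positive terms add up to at most $\Delta^2/(8\tau)+\tau\varsigma^2R_1^2\le\Delta^2/(4\tau)\le1$.

If the epoch fails the stopping test, then the Cauchy–Schwarz inequality gives $\sum l^2/(2\beta)\ge\Delta^2/(2\tau)$. Such an epoch lowers $\mathcal L$ by at least $\Delta^2/(4\tau)$.

By induction, $\mathcal L\le L^2R_0^4$ throughout. If all $J$ epochs failed the test, $\mathcal L$ would fall by at least $\Gamma>L^2R_0^4$, which is impossible.

**Step 4: Few neurons correlate with the final residual.** Consider the epoch that passes the test. Let $\Theta_0,\dots,\Theta_W$ be its iterates after the reset, and put $g_j=y-f_{\Theta_j}$. Then

$$\|g_j-g\|_D\le LR_1^2k/m+LR_1\Delta\le2LR_1\Delta.\tag{13}$$

Suppose that a fresh neuron satisfies $c_iG(\theta_i)>3\omega$. By (E1) and (13), it performs gradient ascent on $\Phi=c_iG-\frac\omega2\|\cdot\|^2$, with error at most

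$$(\varsigma+2L^2R_1\Delta)\|\theta_i\|\le\Gamma\Delta\|\theta_i\|\le\frac\omega\tau\|\theta_i\|.$$

By Lemma 3, its norm reaches $2m$. Then $\|\Theta_W-\Theta_0\|\ge(2m-1)/\sqrt m>\Delta$, a contradiction.

So (E2) gives $\upsilon<(\omega/(\Gamma\Lambda))^2$. On the unit sphere, $|G|\le\Gamma$. For $F\in\mathcal G(B,\Lambda)$ with density $\varphi$, the Cauchy–Schwarz inequality yields

$$\langle g,F\rangle_D\le\mathbb E_{p_0}|\varphi G|\le3\omega B+\Gamma\Lambda\sqrt\upsilon\le3\omega B+\omega.$$

Since $\|F\|_\infty\le LB/2$, inequality (13) then gives

$$\langle g_W,F\rangle_D\le4\omega B+\omega.\tag{14}$$

**Step 5: Conclusion.** Some step of this epoch has length at most $\Delta/W$. At that step, $\|\nabla\mathcal L\|\le\Delta/\tau+\varsigma R_1\le2\Delta$. By smoothness, $\|\nabla\mathcal L(\Theta_W)\|\le2\Gamma\Delta$.

For $f=f_{\Theta_W}$, Euler's identity gives

$$\tfrac\omega2\|\Theta_W\|^2-\langle g_W,f\rangle_D=\tfrac12\langle\nabla\mathcal L(\Theta_W),\Theta_W\rangle\le\Gamma\Delta R_1\le\omega.$$

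Adding (14), we obtain

$$\langle y-f,F-f\rangle_D+\tfrac\omega2\|\Theta_W\|^2\le6\omega B=\zeta.$$

This proves (6). Taking $F=0$ and using $\langle y-f,f\rangle_D\le M^2/4$ gives $\omega\|\Theta_W\|^2\le2\zeta+M^2/2\le M^2$. Hence $\|\Theta_W\|\le R_0$. ∎

*Proof of Proposition 1.* The target has density $\varphi\equiv-20d$, because $\mathbb E_{p_0}\sigma(\theta^\top x)^2=\|x\|^2/(2d)$.

Consider the neurons with $c_i=-1$ during the first task. Each step multiplies a nonpositive coordinate by $1-\beta\omega\in[0,1]$. It multiplies a positive coordinate $\theta_{ij}$ by a factor that depends on $j$ but not on $i$.

If one such factor is nonpositive, then $f(\mathbf e_j)\ge0$ for the rest of the task. So we may assume that all the factors are positive. Their product $\kappa_j$ satisfies $\kappa_j^2\ge-f(\mathbf e_j)\ge9$. At the end of the first task, therefore,

$$\sum_j\theta_{ij}\ge\sum_j\big(3\sigma(\theta_{ij}(0))-\sigma(-\theta_{ij}(0))\big).$$

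The sign of the right side has the same law if $\theta_i(0)$ is standard Gaussian. In that case, it is a $3\sqrt d$-Lipschitz function with mean $d\sqrt{2/\pi}$. By Gaussian concentration, it is nonpositive with probability at most $e^{-d/(9\pi)}\le e^{-d/30}$.

By a union bound, all these neurons satisfy $\theta_i^\top x_*<0$ with the stated probability. Training on $x_*$ only multiplies them by $1-\beta\omega$, so $f(x_*)\ge0$ forever. ∎

### 5.4 Convergence of NAC with Resets

*Proof of Theorem 3.* We apply Theorem 2 to each of the $2T$ calls, conditionally on the past. We use the neuron $h^\circ$, the class parameters $(\sqrt TB,\sqrt T\Lambda)$, failure probability $\delta/(2T)$, and

$$M=V_{\max}+\sqrt T,\qquad\zeta=\varepsilon_0^2/T.$$

The smallest even width allowed by Theorem 2 gives the claimed resource bounds. We verify the hypotheses of each call below, and work on the event that all calls succeed.

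Centering is an orthogonal projection in $L^2(D)$. For centered $f$ and $F$, inequality (6) gives $\|f-F\|_D^2\le\zeta+\|y^\circ-F\|_D\|f-F\|_D$. Hence

$$\|f-F\|_D\le\|y^\circ-F\|_D+\varepsilon_0/\sqrt T.\tag{15}$$

The coefficient 1 on the right is what prevents errors from compounding over iterations.

**Step 1: The actor tracks the ideal logits.** Put $Q_t=Q_\lambda^{\pi_t}$ and $\kappa=V_{\max}\sqrt T$. Define

$$F_t=\frac{\sum_{j<t}Q_j^\circ}{\lambda t+\kappa},\qquad\widetilde F_t=\frac{\sum_{j<t}\widetilde Q_j^\circ}{\lambda t+\kappa}.$$

Then $\widetilde F_{t+1}=(1-\eta_t\lambda)\widetilde F_t+\eta_t\widetilde Q_t^\circ$. For $t\le T$, the function $\widetilde F_t$ lies in the class used in the calls. Also, $|F_t|\le\sqrt T$ and $\|F_t-\widetilde F_t\|_D\le\sqrt T\varepsilon_0$.

We prove by induction that both networks have norm at most $R_0$ and that

$$\|f_t-\widetilde F_t\|_D\le3t\varepsilon_0/\sqrt T.$$

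The critic's labels are bounded by $V_{\max}\le M$, so its call is admissible. By (15), $\|\widehat Q_t-\widetilde Q_t^\circ\|_D\le2\varepsilon_0$.

Since $\eta_t\le1/\sqrt T$, the actor's label function $y$ satisfies

$$\|y-\widetilde F_{t+1}\|_D\le(3t+2)\varepsilon_0/\sqrt T.$$

Thus $\|y\|_D\le\sqrt T+4\sqrt T\varepsilon_0\le M$. Each network is bounded by $LR_0^2$, so $|y|\le2LR_0^2$, as required for the neuron $h^\circ$. The actor's call is admissible, and (15) completes the induction. We conclude that

$$\|f_t-F_t\|_D\le4\sqrt T\varepsilon_0.\tag{16}$$

**Step 2: Regret of the ideal logits.** This step is the usual reduction to online learning at each state [3, 28]. Fix $s$, write $\phi_t=\phi_s^{\pi_t}$, and let $p_t=\mathrm{softmax}(F_t(s,\cdot))$. The function $U_t(p)=\sum_{j<t}\phi_j(p)+\kappa\mathcal H(p)$ satisfies

$$U_t(p)=U_t(p_t)-(\lambda t+\kappa)\,\mathrm{KL}(p\|p_t).$$

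By Pinsker's inequality,

$$U_{t+1}(p_{t+1})-U_t(p_t)\le\langle p_t,Q_t(s,\cdot)\rangle+\lambda\mathcal H(p_{t+1})+\frac{V_{\max}^2}{2\kappa}.$$

Sum over $t<T$. The first of the distributions $p_t$ is uniform, so $\sum_t\mathcal H(p_{t+1})\le\sum_t\mathcal H(p_t)$. Since $p_T$ maximizes $U_T$,

$$\sum_{t<T}\big[\phi_t(\pi^*(\cdot|s))-\phi_t(p_t)\big]\le\kappa\log|\mathcal A|+\frac{TV_{\max}^2}{2\kappa}\le2V_{\max}\sqrt T\log|\mathcal A|.\tag{17}$$

**Step 3: From logits to values.** At a point with softmax distribution $p$, the derivative of $\phi_t\circ\mathrm{softmax}$ in coordinate $a$ is

$$p(a)\big(Q_t(s,a)-\langle p,Q_t(s,\cdot)\rangle\big)-\lambda p(a)\big(\log p(a)+\mathcal H(p)\big).$$

This gradient has $\ell_1$ norm at most $V_{\max}+2\lambda\log|\mathcal A|\le3V_{\max}$. By Assumption 4, the Cauchy–Schwarz inequality and (16),

$$\mathbb E_{s\sim d_\mu^{\pi^*}}\big|\phi_t(p_t)-\phi_t(\pi_t(\cdot|s))\big|\le3V_{\max}C\sqrt{|\mathcal A|}\,\|f_t-F_t\|_D\le12V_{\max}C\sqrt{|\mathcal A|T}\,\varepsilon_0.$$

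Combining this with (1) and (17),

$$\frac1T\sum_{t<T}\mathrm{gap}(\pi_t)\le\frac{2HV_{\max}\log|\mathcal A|}{\sqrt T}+12HV_{\max}C\sqrt{|\mathcal A|T}\,\varepsilon_0\le\epsilon.\qquad∎$$

## 6 Conclusion

The global optimality of neural NAC with clipping and averaging depends on the lazy scaling. When the features move, the algorithm's own Q-functions can permanently disable the neurons it will later need. Training with neuron resets restores global optimality at finite width. It also extends polynomial sample complexity from kernel classes to the Barron class.

Several questions remain open. Theorem 1 concerns exact updates, and we have not analyzed their sampled version. The exponents in Theorems 2 and 3 should be far from optimal. Extending Theorem 3 to a temporal difference critic and to on-policy sampling would bring it closer to practice.

## A Proof of Lemma 1

*Smoothness.* Write $u=\theta/\|\theta\|$. Then $\nabla h=\|\theta\|Z(u)$, where

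$$Z(u)=2\sigma_\xi(u^\top x)\,u+\sigma_\xi'(u^\top x)(I-uu^\top)x.$$

On the sphere, $\|Z\|\le3$ and $Z$ is $(6+1/\xi)$-Lipschitz. If $\|\theta\|\le\|\theta'\|$, then $\|\theta\|\|u-u'\|\le\|\theta-\theta'\|$. So $\nabla h$ is Lipschitz with constant $9+1/\xi\le10/\xi$.

*Reduction to ReLU.* If $\mathbb E|\varphi|\le B$, replacing $\sigma$ by $\sigma_\xi$ changes $\mathbb E_{p_0}[\varphi(u)\sigma(u^\top x)]$ by at most $B\xi/2\le\varepsilon_0/2$. It therefore suffices to approximate $g$ within $\varepsilon_0/2$ by such a ReLU mixture.

*Part 1.* Let $b=\varepsilon_0/\bar\nu$. Take independent standard Gaussian vectors $w$ and $z$, and put $w'=\sqrt{1-b^2}\,w+bz$. Gaussian integration by parts in $z$ gives

$$\tilde g(x):=\frac1b\,\mathbb E\big[v(w)^\top z\ \sigma(w'^\top x)\big]=\mathbb E\big[v(w)^\top x\ \mathbf 1\{w'^\top x>0\}\big].$$

For $x\ne0$, the signs of $w^\top x$ and $w'^\top x$ differ with probability $\arcsin(b)/\pi\le b/2$. Hence $|\tilde g-g|\le\varepsilon_0/2$.

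The direction $u=w'/\|w'\|$ is uniform, and $\tilde g$ has density $\varphi(u)=b^{-1}\mathbb E[v(w)^\top z\,\|w'\|\mid u]$. Moreover,

$$\mathbb E\big[(v(w)^\top z)^2\|w'\|^2\,\big|\,w\big]=\|v(w)\|^2\big((1-b^2)\|w\|^2+b^2(d+2)\big).$$

By Jensen's inequality, $\mathbb E\varphi^2\le\bar\nu^2(d+2)/b^2=\Lambda^2$. It follows that $\mathbb E|\varphi|\le\Lambda=B$.

*Part 2.* Let $b=\varepsilon_0/(2B)$. In the integral defining $g$, replace each direction by a uniform point in the spherical cap of Euclidean radius $b$ around it. This changes $g$ by at most $Bb=\varepsilon_0/2$.

The sphere is covered by at most $(3/b)^d$ such caps, so each cap has measure at least $(b/3)^d$. The resulting density satisfies $\mathbb E|\varphi|\le B$ and $|\varphi|\le B(3/b)^d=\Lambda$. ∎
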